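# When Can One Tell That a Spectral Graph Neural Network Will Fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

The failure of spectral graph neural networks (GNNs) has been explained through indicators such as homophily degree, response efficiency and label frequency distribution. All of them are computed from the complete labeling, which a learner never has. We determine how well they can be known, on every graph and with no model for the labels. For any quadratic function of binary labels, observed through a random training set, through independent node features, or both, the minimax estimation error is given up to a constant factor by two explicit semidefinite programs. A quadratic estimator attains it. As a consequence, $m$ random labels suffice to diagnose a filter exactly when its off-diagonal part has $o(m^2)$ significant eigenvalues outside a small set of nodes. At fixed accuracy, diagnosis needs at most the square root of the number of labels that any method needs to predict the filtered labels. When labels may be chosen adaptively, sampling pairs of nodes is optimal up to a polynomial.

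## 1 Introduction

A graph filter that helps on one dataset can hurt on another. Chen, Ma and Wang (2022) traced this to the relation between the filter and the labels. They described that relation by graph indicators: $k$-step interaction probabilities, homophily degrees, and the response efficiency of a filter on the label difference. They also pointed out that these quantities would make filter design easy, but are rarely available.

A criterion for failure has predictive value only if it can be evaluated before the classification problem is solved. So *when can one tell that a filter will fail*, and *how many labels does it take?*

The usual estimate of homophily counts the edges inside the training set, and a small training set contains none. Distant labeled nodes may still be informative, and an estimator may combine them in arbitrary nonlinear ways, for instance by training a deep GNN and measuring the homophily of its predictions. A lower bound has to cover all such procedures on the particular graph at hand.

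We prove such a bound and match it. The findings are as follows.

1. **One label-free quantity governs every pairwise indicator on every graph.** We call it the *ambiguity*. It is computable in polynomial time and gives both the optimal estimation error and the optimal testing margin, up to constants (Theorem 4.2).
2. **Few labels suffice exactly when few frequencies matter**, once a small set of nodes has been discarded (Theorem 5.2).
3. **Diagnosis costs at most the square root of prediction** (Theorem 5.3).
4. **Choosing labels helps only when the filter is close to a matrix of small total weight** (Theorem 4.7). Homophily then needs a constant number of labels, whereas a filter of order $k$ can need $e^{\Omega(k)}$.

The main tool is a dimension-free inequality on the cube (Lemma 4.3). It shows that any smooth uniform approximation of a quadratic function must reproduce the coefficients of that function in its second derivatives.

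Sect. 3 formulates the problem. Sect. 4 introduces two label-free indicators and states the main theorems. Sect. 5 applies them to graph filters and filter design. The proofs are in Appendix A.

## 2 Related Work

Homophily measures are widely used to explain GNN performance (Pei et al., 2020; Zhu et al., 2020). We use the definitions of Chen, Ma and Wang (2022), but none of their theorems. Kumar et al. (2020) estimate class compatibilities from sparse labels through longer paths, assuming that the compatibilities compose along paths. Inverse-probability estimators of graph totals go back to Horvitz and Thompson (1952) and Frank (1977). Klusowski and Wu (2018) prove minimax results for motif counts, in the worst case over unknown graphs of bounded degree. Here the graph is known and the answer is specific to it.

A second related topic is functional estimation. Two-sided characterizations are known for linear functionals (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). The quadratic theory of Donoho and Nussbaum (1990) concerns diagonal forms, and on other parameter sets quadratic estimators can be suboptimal (Cai and Low, 2005). For binary labels the diagonal is constant, so all of the difficulty is off-diagonal. Chen, Valiant and Valiant (2020) use Grothendieck's inequality to approximate the best semilinear estimator of a mean. Park and Jung (2026) obtain a semidefinite criterion for weighted covariances on dependency graphs, a different observation model. Kong and Valiant (2018) found a square-root saving for estimating learnability in regression.

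Aaronson and Ambainis (2015) showed that the hardest bounded quadratic forms need $\tilde\Theta(\sqrt n)$ queries. To our knowledge, no characterization for each individual form was known, for either random or chosen coordinates.

Our proofs combine the score inequality of Bhattacharyya (1946) with the tensor construction of Krivine (1979); see also Alon and Naor (2006). The idea of controlling Gaussian correlations by second derivatives comes from Raz and Tal (2019) and Chattopadhyay et al. (2019). The decision-tree estimate in Appendix A.4 is a version of the known second-level Fourier bound (see Tal, 2020). Definition 5.1 adapts the threshold rank of Arora et al. (2010).

## 3 Theoretical Analysis of Estimation Error

### 3.1 Problem Formulation

**Notations.** Let $\mathcal G_n$ be a known undirected graph with self-loops added. Let $\tilde A=D^{-1/2}AD^{-1/2}$, and let $\tilde L=I-\tilde A$ have orthonormal eigenpairs $(\lambda_i,\mathbf u_i)$. Degrees and girth in our examples refer to the graph before loops are added. The label difference $y\in\{\pm1\}^n$ is arbitrary and unknown.

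For matrices, $\langle R,M\rangle=\sum R_{uv}M_{uv}$ and $\|R\|_1=\sum|R_{uv}|$. We write $\|R\|$ for the operator norm and $R^\circ$ for $R$ with its diagonal set to zero. The constants $C,c$, and those implicit in $\asymp$, are absolute unless stated otherwise.

**Definition 3.1 (Pairwise indicator).** A pairwise indicator is a function
$$Q(y)=\tfrac12y^\top Jy+b^\top y+Q_0,$$
where $J$ is symmetric with zero diagonal and $J,b,Q_0$ are known.

The label frequency distribution is $\nu_y=\frac1n\sum_i\langle\mathbf u_i,y\rangle^2\delta_{\lambda_i}$. A filter $g$, with matrix $G=g(\tilde L)$, gives the pairwise indicator
$$Q_g(y)=\frac1ny^\top Gy=\int g\,d\nu_y,\qquad J=\frac2nG^\circ,\quad b=0 .$$
The response efficiency of $g$ is $Q_g/\sum_ig(\lambda_i)$. The $k$-homophily degree is $\mathcal H_k=Q_{(1-\lambda)^k}$. The numerators of the interaction probabilities are pairwise indicators too.

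So is the squared prediction error of a filter, measured before the softmax. For an input $x=y+\eta z$ with standard Gaussian $z$,
$$Er(g,y)=\frac1n\mathbb E\|Gx-y\|^2=Q_{(1-g)^2}(y)+\frac{\eta^2}n\sum_ig(\lambda_i)^2. \tag{1}$$

### 3.2 Estimation Error

Each node $v$ independently produces an observation $o_v$ with known law $P_{v,y_v}$. Put $\mu_v=(P_{v,+}+P_{v,-})/2$ and write $dP_{v,\pm}=(1\pm\phi_v)\,d\mu_v$. Then $|\phi_v|\le1$ and $\int\phi_v\,d\mu_v=0$.

**Definition 3.2 (Node information).** The information at $v$ is $\alpha_v=\int\phi_v^2\,d\mu_v$. We assume $0<\alpha_v\le\bar\alpha<1$.

If $v$ joins the training set with probability $\alpha$ and otherwise reveals nothing, then $\alpha_v=\alpha$. A Gaussian feature with noise level $\eta\ge1$ has $\alpha_v\asymp\eta^{-2}$. An observation may include both.

**Definition 3.3 (Estimation error).** The estimation error of $Q$ is
$$\mathcal R(Q)=\inf_{\hat Q}\ \max_{y\in\{\pm1\}^n}\Big(\mathbb E_y\big(\hat Q-Q(y)\big)^2\Big)^{1/2},$$
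where $\hat Q$ ranges over all functions of the observations. When $\alpha_v=m/n$ for all $v$, as with $m$ random labels on average, we write $\mathcal R_m$.

## 4 Proposed Label-Free Indicators

Let $\mathcal E$ be the set of matrices $M_{uv}=\langle p_u,q_v\rangle$, where the $p_u,q_v$ are Euclidean vectors of length at most one. Put $\|R\|_{\mathcal E}=\max_{M\in\mathcal E}\langle R,M\rangle$.

### 4.1 An Indicator for Random Labels and Features

**Definition 4.1 (Ambiguity).** The ambiguity of $Q$ is $\omega=\omega_1+\omega_2$, where
$$\omega_1=\max\Big\{\sum_u\Big\langle p_u,\ b_uq_0+\sum_vJ_{uv}q_v\Big\rangle:\ |p_u|,|q_v|,|q_0|\le1,\ \sum_u\alpha_u|p_u|^2\le1\Big\},$$
$$\omega_2=\max\Big\{\langle J,M\rangle:\ M\in\mathcal E,\ \sum_{u,v}\alpha_u\alpha_vM_{uv}^2\le1\Big\}.$$

Both are semidefinite programs. Informally, $\omega_1$ is the largest change in $Q$ caused by an undetectable shift of the label means. Likewise, $\omega_2$ is the largest change caused by an undetectable shift of the label correlations.

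**Theorem 4.2 (Optimal estimation and testing).** *For every pairwise indicator and every observation model as above:*

*(a) The estimation error satisfies*
$$\frac{\sqrt{1-\bar\alpha}}{180}\,\omega\ \le\ \mathcal R(Q)\ \le\ 5\,\omega .$$
*The upper bound is achieved by a quadratic polynomial in the variables $\phi_v(o_v)$, whose coefficients are obtained by semidefinite programming.*

*(b) For every $\tau$ and $\Delta>0$, one can distinguish $Q(y)\le\tau$ from $Q(y)\ge\tau+\Delta$ with error probability at most $100\,\omega^2/\Delta^2$. Conversely, if $\omega>0$, there is a $\tau$ at which every test with margin $\Delta=c'\omega$ errs with probability at least $c'$ on some labeling. Here $c'>0$ depends only on $\bar\alpha$.*

Applied to (1), the theorem gives the margin at which one can decide whether a filter's error exceeds a tolerance. No nonlinear procedure improves it by more than a constant factor in the worst case over labelings. Features and labels are interchangeable for this purpose, since they enter only through the $\alpha_v$.

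The lower bounds rest on the next lemma. Let $\Theta=[-\frac12,\frac12]^n$, and extend $Q$ to $\Theta$ by its formula.

**Lemma 4.3 (Second derivatives of an approximation).** *Let $F\in C^2(\Theta)$ satisfy $|F-Q|\le r$ on $\Theta$. Then for every $M\in\mathcal E$,*
$$\langle J,M\rangle\le52\,r+11\max_{\theta\in\Theta}\sum_{u\ne v}|M_{uv}\,\partial_u\partial_vF(\theta)| .$$

We apply it to the mean $F(\theta)$ of an arbitrary estimator when the labels are independent with means $\theta$.

**Remark 4.4 (Many classes).** With $K$ classes, $\mathcal H_k$ equals twice the average of the binary $\mathcal H_k$ over all assignments of signs to the classes, minus a known constant. Averaging the binary estimators, and conversely restricting to two classes, shows that its error from random labels lies between the binary error and twice that value. This holds for every $K$.

**Remark 4.5 (Beyond pairs).** Cubic indicators have no efficiently computable analogue of $\omega$ unless P = NP. With labels revealed at rate $n^{-2}$, the error of a homogeneous cubic form is within a factor $\sqrt2$ of its maximum. That maximum is NP-hard to approximate within any constant (Håstad, 2001).

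### 4.2 An Indicator for Chosen Labels

Suppose instead that a randomized learner queries labels one at a time, each choice depending on the earlier answers. For $|g|\le1$, let $N_\varepsilon(g)$ be the least query budget that gives root mean square error at most $\varepsilon$ for $Q_g$ on every labeling.

**Definition 4.6 (Sampling weight).** With $J=2G^\circ/n$, let
$$W_\varepsilon(g)=\min\{\|B\|_1:\ \|J-B\|_{\mathcal E}\le\varepsilon\}.$$

**Theorem 4.7 (Chosen labels).** *On every graph, $N=N_\varepsilon(g)$ satisfies*
$$N\le2\big\lceil W_\varepsilon(g)^2/\varepsilon^2\big\rceil\qquad\text{and}\qquad W_{52\varepsilon}(g)\le CN\sqrt{\min\{N,\log2n\}} .$$
*The first bound is achieved by sampling independent pairs of nodes.*

Thus any strategy with $N$ adaptive queries and error $\varepsilon$ can be replaced by $O(N^2\min\{N,\log 2n\}/\varepsilon^2)$ independent pairs, with error $52\varepsilon$.

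## 5 Analysis of Graph Filters

In this section $|g|\le1$ on $[0,2]$ and $1\le m\le n/2$.

### 5.1 From the Filter Spectrum

**Definition 5.1 (Robust rank).** For $0<\varepsilon<1$, delete at most $\varepsilon n$ nodes and count the eigenvalues of modulus greater than $\varepsilon$ in the remaining principal submatrix of $G^\circ$. The smallest possible count is $\operatorname{rank}_\varepsilon(g)$.

**Theorem 5.2 (Spectral criterion).** *On every graph,*
$$c\min\Big\{\varepsilon^2,\ \frac{\varepsilon\sqrt{\operatorname{rank}_\varepsilon(g)}}m\Big\}\le\mathcal R_m(Q_g)\le C\Big(\sqrt\varepsilon+\frac{\sqrt{\operatorname{rank}_\varepsilon(g)}}m+\frac1{\sqrt m}\Big).$$
*Hence, along any sequence of graphs and filters with $m\to\infty$, the error tends to zero if and only if $\operatorname{rank}_\varepsilon(g)=o(m^2)$ for every fixed $\varepsilon$.*

### 5.2 From the Cost of Prediction

The vector $Gy$ is what the filter would output on noiseless labels. Its best prediction error from $m$ random labels, over all predictors $\hat h$, is
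$$\mathcal P_m(g)=\inf_{\hat h}\max_y\Big(\frac1n\mathbb E_y\|\hat h-Gy\|^2\Big)^{1/2}.$$

**Theorem 5.3 (Square-root law).** *On every graph, for $1\le m'\le n/2$,*
$$\mathcal R_{m'}(Q_g)\le C\Big(1+\frac{\sqrt m}{m'}\Big)\mathcal P_m(g)+\frac C{\sqrt{m'}} .$$

So if any method predicts $Gy$ to accuracy $\delta$ from $m$ labels, **about $\sqrt m+\delta^{-2}$ labels determine $Q_g$ to accuracy $O(\delta)$**.

### 5.3 Applied to Specific Graphs and Filters

Call a graph *homogeneous* if every spectral projector of $\tilde L$ has constant diagonal. Vertex-transitive graphs are examples.

**Theorem 5.4 (Homogeneous graphs).** *Let $\gamma_i=g(\lambda_i)-\frac1n\sum_jg(\lambda_j)$. On a homogeneous graph,*
$$\mathcal R_m(Q_g)\asymp\frac{\max_i|\gamma_i|}{\sqrt m}+\min_{t\ge0}\Big\{t+\frac1m\Big(\sum_i(|\gamma_i|-t)_+^2\Big)^{1/2}\Big\}.$$

For an ideal band filter passing $1\le\ell\le n/2$ frequencies, this is of order $m^{-1/2}+\min\{1,\sqrt\ell/m\}$. Filtering the inverse-probability-weighted labels gives $\mathcal P_m\le\sqrt{2\ell/m}$. The square root in Theorem 5.3 is therefore optimal.

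**Corollary 5.5 (Homophily).** *On every $d$-regular graph with $d\geq1$,*
$$\mathcal R_m(\mathcal H_1)\ge c\Big(\frac1{\sqrt m}+\frac1{\sqrt d}\min\Big\{1,\frac{\sqrt n}m\Big\}\Big).$$
*This order is attained on every such graph when $m\ge\sqrt n$. It is attained for all $m$ when all adjacency eigenvalues but the largest have modulus $O(\sqrt d)$.*

Below $\sqrt n$ labels, the graph matters greatly. Take $d\approx n^{1/2}$ and $m=n^{0.1}$, so that the training set almost never contains an edge. On an expander as in the corollary, homophily can be estimated to within $O(n^{-0.05})$. On disjoint cliques of the same degree, Theorem 5.4 shows that the error is of order one.

**Corollary 5.6 (High-order filters).** *On every graph and for every $k$, the indicator $\mathcal H_k$ can be estimated to accuracy $\varepsilon$ from $2\lceil4/\varepsilon^2\rceil$ chosen labels.*

*In contrast, fix $d\ge3$ and let $k$ be large enough. On every $d$-regular graph of girth greater than $2k+1$, some Chebyshev filter $g(\lambda)=T_j(1-\lambda)$ with $j\le k$ has $N_{1/208}(g)\ge e^{c_dk}$, where $c_d>0$ depends only on $d$.*

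### 5.4 Consequences for Filter Design

Let $\Omega_m$ be the largest ambiguity, at rate $m/n$, of the indicators $\nu_y([0,\lambda])$. Write $\mathrm{TV}(g)$ for the total variation of $g$.

**Corollary 5.7 (All filters at once).** *From $m$ random labels, every estimate of the distribution function of $\nu_y$ has worst-case root mean square uniform error at least $c\,\Omega_m$.*

*From labels revealed at rate $\min\{1,Cm(\log n)/n\}$, with probability at least $1-1/n$, one can estimate $Er(g,y)$ within $30\,\mathrm{TV}(g)\,\Omega_m$, simultaneously for all $g:[0,2]\to[0,1]$ and all noise levels.*

This suggests computing the ambiguity first, which needs no labels. If it is small, filters can be compared through their estimated errors. If it is large, no reliable estimate of the label frequency distribution exists. On regular graphs of bounded degree, even homophily needs $\Omega(\sqrt n)$ random labels at small constant accuracy. Comparing a fixed list of trained models on a validation set needs only a constant number. This supports the data-driven design advocated by Chen, Ma and Wang.

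## 6 Conclusion

For independent observations, we have determined up to constants how well any pairwise indicator can be estimated or tested on any graph, and given an efficient procedure that achieves this. For chosen labels our characterization is only polynomial, and a constant-factor formula remains open. Training sets with dependent membership, such as snowball samples, are not covered by Theorem 4.2.

## A Proofs

### A.1 Standard Facts

**(F1)** The set $\mathcal E$ is compact, convex, and invariant under negation and transposition. By adding two coordinates, the vectors representing its elements can be taken of unit length. It contains every matrix whose rows have length at most one. Hence $M^\circ/2\in\mathcal E$ for $M\in\mathcal E$, and $\|R^\circ\|_{\mathcal E}\le2\|R\|_{\mathcal E}$.

**(F2)** We have $\sum R_{uv}\langle p_u,q_v\rangle\le\|R\|\,(\sum|p_u|^2)^{1/2}(\sum|q_v|^2)^{1/2}$. In particular, $\|R\|_{\mathcal E}\le n\|R\|$.

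**(F3)** For symmetric $R$, semidefinite duality gives weights $w_u\ge0$ with $\sum w_u=\|R\|_{\mathcal E}$ and
$$|x^\top Rz|\le\tfrac12\sum_uw_u(x_u^2+z_u^2)\qquad(x,z\in\mathbb R^n).$$
The primal program is strictly feasible, so the dual optimum is attained. The same is true for $\omega_1$.

**(F4)** Put $\|B\|_\alpha^2=\sum B_{uv}^2/(\alpha_u\alpha_v)$. The support function of an intersection of two symmetric convex bodies is the infimal convolution of their support functions. Therefore
$$\omega_2=\min_B\big\{\|J-B\|_{\mathcal E}+\|B\|_\alpha\big\},$$
and the minimizer can be taken symmetric.

**(F5)** Grothendieck's inequality (Krivine, 1979): for any real rectangular matrix $R$ and vectors of length at most one,
$$\sum R_{uv}\langle p_u,q_v\rangle\le1.79\max_{x_u,z_v=\pm1}x^\top Rz .$$

### A.2 Proof of Lemma 4.3

Write $M_{uv}=\langle p_u,q_v\rangle$ with unit vectors. Since $J$ has zero diagonal, averaging over uniformly random node sets gives a set $U$ with
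$$\sum_{u\in U,\,v\notin U}J_{uv}M_{uv}\ge\tfrac14\langle J,M\rangle .$$

Let $\kappa=\sin1$ and expand $\operatorname{arcsinh}(\kappa x)=\sum_j\beta_jx^j$. Then $\sum|\beta_j|=\arcsin\kappa=1$. The vectors
$$p'_u=\bigoplus_j|\beta_j|^{1/2}p_u^{\otimes j},\qquad q'_v=\bigoplus_j\operatorname{sign}(\beta_j)|\beta_j|^{1/2}q_v^{\otimes j}$$
have unit length and satisfy $\langle p'_u,q'_v\rangle=\operatorname{arcsinh}(\kappa M_{uv})$.

Let $\Sigma_1$ be the Gram matrix of the $n$ vectors $(p'_u)_{u\in U}$ and $(q'_v)_{v\notin U}$. For $t\in[-1,1]$, obtain $\Sigma_t$ by multiplying its entries between $U$ and $U^c$ by $t$. The matrix $\Sigma_{-1}$ is also a Gram matrix, so every $\Sigma_t$ is positive semidefinite. Under $\mathbb E_t$, let $\xi\sim N(0,\Sigma_t)$ and $\theta_v=\frac12\sin\xi_v$. Then $\theta\in\Theta$.

Standard Gaussians with correlation $\rho$ satisfy $\mathbb E\sin\xi\sin\xi'=e^{-1}\sinh\rho$. The laws within $U$ and within $U^c$ do not depend on $t$. Consequently
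$$\mathbb E_1Q(\theta)-\mathbb E_{-1}Q(\theta)=\frac\kappa{2e}\sum_{u\in U,\,v\notin U}J_{uv}M_{uv}\ge\frac\kappa{8e}\langle J,M\rangle. \tag{2}$$

The Gaussian interpolation formula gives
$$\frac d{dt}\mathbb E_tF(\theta)=\frac14\sum_{u\in U,\,v\notin U}\operatorname{arcsinh}(\kappa M_{uv})\,\mathbb E_t\big[\cos\xi_u\cos\xi_v\,\partial_u\partial_vF(\theta)\big].$$
Let $\Gamma$ be the maximum in the lemma. Since $|\operatorname{arcsinh}x|\le|x|$, this derivative is at most $\kappa\Gamma/4$. The left side of (2) is therefore at most $2r+\kappa\Gamma/2$, and
$$\langle J,M\rangle\le\frac{16e}\kappa r+4e\Gamma\le52r+11\Gamma .\qquad\blacksquare$$

### A.3 Proof of Theorem 4.2

We begin with two lemmas. For $F\in C^2(\Theta)$, put
$$V_1(F)^2=\sum_u\frac{(\partial_uF)^2}{\alpha_u},\qquad V_2(F)^2=\sum_{u\ne v}\frac{(\partial_u\partial_vF)^2}{\alpha_u\alpha_v}.$$

**Lemma A.1.** *If $|F-Q|\le r$, $V_1(F)\le v_1$ and $V_2(F)\le v_2$ on $\Theta$, then $\omega\le81r+8v_1+11v_2$.*

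*Proof.* Lemma 4.3 and Cauchy–Schwarz give $\omega_2\le52r+11v_2$.

Let $x,z\in[-1,1]^n$ with $\sum\alpha_ux_u^2\le1$. Comparing $Q$ and $F$ at the two points $(z\pm x)/4$ gives
$$\tfrac12b^\top x+\tfrac18x^\top Jz\le2r+\tfrac12v_1 .$$
Changing the signs of $x$ and $z$ yields $|b^\top x|+|x^\top Jz|\le16r+4v_1$.

For vectors feasible for $\omega_1$, apply (F5) to the matrix with rows $|p_u|(b_u,J_{u1},\dots,J_{un})$. This gives $\omega_1\le1.79(16r+4v_1)\le29r+8v_1$. ∎

For $\theta\in\Theta$, let $\mathbb E_\theta$ refer to independent labels with means $\theta$, followed by the observations $o$. Since $Q$ is multilinear, $\mathbb E_\theta Q(y)=Q(\theta)$.

**Lemma A.2.** *Let $\psi$ be a square-integrable statistic and $F(\theta)=\mathbb E_\theta\psi$. At every $\theta\in\Theta$,*
$$V_1(F)^2\le2\operatorname{Var}_\theta\psi,\qquad V_2(F)^2\le8\operatorname{Var}_\theta\psi, \tag{3}$$
$$\mathbb E_\theta\operatorname{Var}(Q(y)\mid o)\ge\tfrac23(1-\bar\alpha)\operatorname{Var}_\theta Q(y), \tag{4}$$
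$$\operatorname{Var}_\theta\psi\le\frac5{1-\bar\alpha}\,\mathbb E_\theta\big(\psi-Q(y)\big)^2. \tag{5}$$

*Proof.* The observations have density $\prod_v(1+\theta_v\phi_v)$ with respect to $\bigotimes_v\mu_v$. The scores $s_v=\phi_v/(1+\theta_v\phi_v)$ are independent and centered, with $\mathbb E_\theta s_v^2\le2\alpha_v$. Also $\partial_uF=\mathbb E_\theta[\psi s_u]$, and $\partial_u\partial_vF=\mathbb E_\theta[\psi s_us_v]$ for $u\ne v$. Bessel's inequality for the orthogonal families $\{s_u\}$ and $\{s_us_v\}_{u<v}$ gives (3).

By Bayes' rule,
$$\mathbb E_\theta\operatorname{Var}(y_v\mid o_v)=(1-\theta_v^2)\int\frac{1-\phi_v^2}{1+\theta_v\phi_v}\,d\mu_v\ge\tfrac23(1-\bar\alpha)\operatorname{Var}_\theta y_v .$$
Expand $Q(y)-Q(\theta)$ in products of the variables $y_v-\theta_v$. Conditioning on $o$ replaces each factor by its conditional mean. The products remain orthogonal, and each loses at least a fraction $\frac23(1-\bar\alpha)$ of its second moment. This proves (4).

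Finally, $r_\theta^2=\mathbb E_\theta(\psi-Q(y))^2$ is at least the left side of (4). The standard deviation of $\psi$ is thus at most $r_\theta\big(1+\sqrt{3/(2-2\bar\alpha)}\big)$, which gives (5). ∎

**Lower bound in (a).** Let $\hat Q$ have worst-case error $r$, and put $\bar r=r/\sqrt{1-\bar\alpha}$. Its mean $F$ satisfies $|F-Q|\le r$. By (3) and (5), $V_1(F)\le\sqrt{10}\,\bar r$ and $V_2(F)\le\sqrt{40}\,\bar r$. Lemma A.1 gives $\omega\le180\,\bar r$.

**Upper bound in (a).** If $\omega=0$ then $Q$ is constant, so assume $\omega>0$. By (F4) and (F1), we can write $J=R+B$, both symmetric with zero diagonal, where
$$\|R\|_{\mathcal E}\le2\omega_2,\qquad\|B\|_\alpha\le\omega_2 .$$
Let $w$ be the weights for $R$ from (F3). Duality for $\omega_1$ gives nonnegative numbers $a_1,\dots,a_n$, $c_0,\dots,c_n$ and $t$, with total sum $\omega_1$, such that for all $x,z\in\mathbb R^n$,
$$x^\top(b+Jz)\le\sum_u(a_u+t\alpha_u)x_u^2+c_0+\sum_{v\ge1}c_vz_v^2 .$$

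Call $u$ *heavy* if $a_u+w_u/2>\omega\alpha_u$, and *light* otherwise. Then $\sum_{u\text{ heavy}}\alpha_u\le1$. For $x$ supported on light nodes and $z\in[-1,1]^n$, the last display and (F3) give
$$x^\top(b+Bz)\le2\omega\sum_u\alpha_ux_u^2+\omega .$$
Choosing $x_u=(b+Bz)_u/(4\omega\alpha_u)$ on light nodes yields
$$\sum_{u\text{ light}}\frac{(b+Bz)_u^2}{\alpha_u}\le8\omega^2. \tag{6}$$

Put $\hat z_u=\phi_u(o_u)/\alpha_u$ on light nodes and $\hat z_u=0$ on heavy nodes. The estimator is
$$\hat Q=\tfrac12\hat z^\top B\hat z+b^\top\hat z+Q_0 .$$
The mean $z=\mathbb E_y\hat z$ equals $y$ on light nodes and zero elsewhere, and $\operatorname{Var}_y\hat z_u\le2/\alpha_u$.

For the bias, note that
$$Q(y)-\mathbb E_y\hat Q=(y-z)^\top\Big(b+J\frac{y+z}2\Big)+\tfrac12z^\top Rz .$$
The first term has modulus at most $\omega_1$, because $y-z$ is supported on heavy nodes. The second has modulus at most $\omega_2$.

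For the variance, expand $\hat Q$ in the independent centered variables $\hat z_u-z_u$. Using (6),
$$\operatorname{Var}_y\hat Q\le16\omega^2+2\|B\|_\alpha^2\le18\omega^2 .$$
The mean square error is therefore at most $19\omega^2$.

**Proof of (b).** For the first claim, compare $\hat Q$ with $\tau+\Delta/2$ and use Chebyshev's inequality.

For the converse, constants may depend on $\bar\alpha$. Suppose that for every $\tau$ there is a test $\psi_\tau$ with margin $\Delta>0$ and error probability at most a small constant $\delta\le1/8$. Here $\psi_\tau=1$ declares $Q\ge\tau+\Delta$. It suffices to show that $\omega\le C\Delta$. Put $\sigma^2=\max_{\theta\in\Theta}\operatorname{Var}_\theta Q(y)$.

*Step 1: $\sigma\le C\Delta$.* Take $\theta$ attaining $\sigma$. Draw $(y,o)$, and then draw $y'$ independently from the posterior given $o$. The variable $Q(y')-Q(y)$ is symmetric, and by (4) its second moment is at least $c\sigma^2$. Its fourth moment is at most $C\sigma^4$. This follows from hypercontractivity: $\mathbb EP^4\le C(\mathbb EP^2)^2$ for quadratic polynomials $P$ of independent signs with means in $[-\frac12,\frac12]$ (O'Donnell, 2014, Ch. 10).

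By the Paley–Zygmund and Chebyshev inequalities, there is $c_1>0$ such that, with probability at least $c_1$,
$$Q(y')\ge Q(y)+2c_1\sigma\qquad\text{and}\qquad|Q(y)-Q(\theta)|\le\sigma/\sqrt{c_1}.$$
Round $Q(y)$ up to a grid of spacing $c_1\sigma$. Only boundedly many grid points occur on this event, so some $\tau$ satisfies
$$\Pr\big(Q(y)\le\tau,\ Q(y')\ge\tau+c_1\sigma\big)\ge c_2>0 .$$
If $\Delta\le c_1\sigma$, then on this event $\psi_\tau$ errs for $y$ or for $y'$. Since $(y',o)$ has the law of $(y,o)$, this forces $2\delta\ge c_2$. Taking $\delta<c_2/2$ proves the step.

*Step 2: combining the tests.* Put $D=\Delta+4\sigma$ and $F_\tau(\theta)=\mathbb E_\theta\psi_\tau$. By Chebyshev's inequality, $F_\tau(\theta)<1/4$ if $Q(\theta)\le\tau-D$, and $F_\tau(\theta)>3/4$ if $Q(\theta)\ge\tau+D$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. With $\tau_j=\min_\Theta Q+jD$, define
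$$F=\tau_0+D\sum_{j\ge1}\chi(F_{\tau_j}).$$
The sum is finite and $|F-Q|\le2D$. At each point, at most two summands have nonzero first or second derivatives. By (3) and the chain rule, $V_1(F)$ and $V_2(F)$ are at most $CD$. Lemma A.1 and Step 1 give $\omega\le CD\le C\Delta$. ∎

### A.4 Proof of Theorem 4.7

Let $B$ attain $W=W_\varepsilon(g)$. If $W=0$, output $Q_0$. Otherwise sample $\lceil W^2/\varepsilon^2\rceil$ pairs $(u,v)$ with probabilities $|B_{uv}|/W$, and average the values
$$Q_0+\tfrac12W\operatorname{sign}(B_{uv})\,y_uy_v .$$
The bias and the standard deviation are each at most $\varepsilon/2$.

Conversely, take a strategy with error $\varepsilon$ that queries distinct nodes $v_1,\dots,v_N$. Clip its output $\hat Q$ to $[-1,1]$, and let $F(\theta)=\mathbb E_\theta\hat Q$. The scores $s_v=y_v/(1+\theta_vy_v)$ are centered and bounded by $2$, and $\partial_u\partial_vF=\mathbb E_\theta[\hat Qs_us_v]$ for $u\neq v$. Given the transcript, unqueried labels keep their product law. Hence only pairs of queried nodes contribute to this expectation.

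Fix $\theta$ and let $S_{uv}$ be the sign of $\partial_u\partial_vF(\theta)$. Then
$$\sum_{u\ne v}|\partial_u\partial_vF|=2\,\mathbb E_\theta\Big[\hat Q\sum_{j=1}^Ns_{v_j}Z_j(v_j)\Big],\qquad Z_j(v)=\sum_{i<j}S_{v_iv}s_{v_i}.$$
For fixed $v$, the sequence $Z_j(v)$ is a martingale with increments bounded by $2$. Azuma's inequality, a union bound over $v$, and the trivial bound $|Z_j(v)|\le2N$ give
$$\mathbb E_\theta\max_vZ_j(v)^2\le CN\min\{N,\log2n\}.$$
The terms $s_{v_j}Z_j(v_j)$ are martingale differences. By Cauchy–Schwarz,
$$\sum_{u\ne v}|\partial_u\partial_vF|\le\Gamma_0:=CN\sqrt{\min\{N,\log2n\}} .$$

Lemma 4.3 now gives $\langle J,M\rangle\le52\varepsilon+11\Gamma_0\max_{u,v}|M_{uv}|$ for all $M\in\mathcal E$. Equivalently,
$$\max_{M\in\mathcal E}\ \min_{\|B\|_1\le11\Gamma_0}\langle J-B,M\rangle\le52\varepsilon .$$
The minimax theorem yields $W_{52\varepsilon}(g)\le11\Gamma_0$. ∎

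### A.5 Proofs of Theorems 5.2 and 5.3

With $\alpha_v=m/n\le1/2$, Theorem 4.2 gives $\mathcal R_m\asymp\omega$, and $\|B\|_\alpha=\frac nm\|B\|_F$. Since $\|G^\circ\|\le2$, (F2) gives
$$\omega_1\le2\|G^\circ\|/\sqrt m\le4/\sqrt m. \tag{7}$$

**Proof of Theorem 5.2.** Let $\ell=\operatorname{rank}_\varepsilon(g)$ be attained by deleting a set $S$. Let $B$ be $2/n$ times the spectral part of the remaining submatrix with eigenvalues of modulus above $\varepsilon$, extended by zeros. Then $\|B\|_\alpha\le4\sqrt\ell/m$.

By (F2), the rows in $S$ contribute at most $4\sqrt\varepsilon$ to $\|J-B\|_{\mathcal E}$. So do the remaining entries of the columns in $S$. The rest contributes at most $2\varepsilon$. Now (F4) and (7) give the upper bound.

For the lower bound, suppose $\omega_2\le\varepsilon^2$. Write $J=R+B$ as in (F4), and take the weights $w$ for $R$ from (F3). Delete the nodes with $w_u>\varepsilon/n$. There are at most $n\omega_2/\varepsilon\le\varepsilon n$ of them. On the remaining nodes, $G^\circ=\frac n2R+\frac n2B$ with
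$$\|\tfrac n2R\|\le\varepsilon/2,\qquad\|\tfrac n2B\|_F\le m\omega_2/2 .$$
By Weyl's inequality, at most $(m\omega_2/\varepsilon)^2$ eigenvalues have modulus above $\varepsilon$. Thus $\omega_2\ge\varepsilon\sqrt\ell/m$. ∎

**Proof of Theorem 5.3.** Let $\hat h$ have error $\delta$ at rate $m/n$, and put $F(\theta)=\mathbb E_\theta\hat h$. Then $\|F(\theta)-G\theta\|\le\delta\sqrt n$. Applying (3) and (5) to each coordinate of $Gy$ and summing gives
$$\sum_{u,v}(\partial_vF_u)^2\le20\,m\delta^2 .$$

Let $M\in\mathcal E$ satisfy $\|M\|_F\le n/m'$. Take centered, jointly Gaussian $\zeta_u,\xi_v$ with unit variances and $\mathbb E\zeta_u\xi_v=M_{uv}$. Put $\theta_v=\frac12\sin\xi_v$. Gaussian integration by parts gives
$$\mathbb E\,\zeta^\top G\theta=\frac{\langle G,M\rangle}{2\sqrt e},$$
$$\mathbb E\,\zeta^\top F(\theta)=\frac12\sum_{u,v}M_{uv}\,\mathbb E[\cos\xi_v\,\partial_vF_u(\theta)]\le\frac{n\delta\sqrt{5m}}{m'} .$$
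The two left sides differ by at most $n\delta$. Hence $\langle G,M\rangle\le Cn\delta(1+\sqrt m/m')$.

The same bound applies to $M^\circ/2$, and $\langle G^\circ,M\rangle=\langle G,M^\circ\rangle$. So $\omega_2\le C\delta(1+\sqrt m/m')$ at rate $m'/n$. Combine this with (7). ∎

### A.6 Proofs of Theorem 5.4 and Corollaries 5.5–5.7

**Proof of Theorem 5.4.** The eigenvalues of $G^\circ$ are the $\gamma_i$. If $P$ is a spectral projector of rank $\ell$, then $\frac n\ell P$ is the Gram matrix of unit vectors $q_v$. Choose the eigenspace maximizing $|\gamma_i|$ and put $p_u=\pm q_u/\sqrt m$. Together with (7), this shows $\omega_1=2\max_i|\gamma_i|/\sqrt m$.

Let $T$ be the minimum over $t$ in the theorem. Let $B$ be $2/n$ times the matrix obtained by soft-thresholding the eigenvalues of $G^\circ$ at the minimizing $t$. Then (F2) and (F4) give $\omega_2\le2T$.

By duality,
$$T=\max\Big\{\sum_i\gamma_ih_i:\ \sum_i|h_i|\le1,\ \sum_ih_i^2\le m^{-2}\Big\}.$$
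By averaging, the maximizer can be taken constant on eigenspaces. Then $M=n\sum_ih_i\mathbf u_i\mathbf u_i^\top$ lies in the convex hull of the matrices $\pm\frac n\ell P$, and so is feasible for $\omega_2$. Since $\langle J,M\rangle=2T$, we get $\omega_2=2T$. ∎

**Proof of Corollary 5.5.** Let $A_0$ be the adjacency matrix without loops, so that $J=2A_0/(n(d+1))$. Constant vectors and (7) give $\omega_1\asymp m^{-1/2}$. With $t=d^{-1/2}\min\{1,\sqrt n/m\}$, the matrix $tA_0$ is feasible by (F1), so $\omega_2\ge t$.

In (F4), the choice $B=J$ gives $\omega_2\le2\sqrt{n/d}/m$. Under the eigenvalue assumption, take $B$ to be the component of $J$ on the constant vector. This gives $\omega_2=O(d^{-1/2}+m^{-1})$. ∎

**Proof of Corollary 5.6.** The matrix $\tilde A^k$ has nonnegative entries and norm at most one. So $\|J\|_1\le2$, and Theorem 4.7 gives the first claim.

For a polynomial $f$ of degree at most $k$, the girth assumption makes each row of $f(\tilde A)$ coincide with a row on the $d$-regular tree. That row is constant on spheres around its node. Its part on the sphere of radius $i$ has length $|\int f\pi_i\,d\rho|$. Here $\rho$ is the spectral measure of $\tilde A$ at a node of the tree, and the $\pi_i$ are its orthonormal polynomials.

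The measure $\rho$ is an affine image of the Kesten–McKay law. Its density with respect to the arcsine law on $[-1,1]$ is therefore bounded by a constant $C_d$. Bessel's inequality for the Chebyshev polynomials gives
$$\sum_{j\ge1}\Big(\int T_j\pi_i\,d\rho\Big)^2\le C_d\qquad\text{for each }i .$$
Also $\int T_j^2\,d\rho\to1/2$ by the Riemann–Lebesgue lemma.

Put $i_0=\lfloor k/(8C_d)\rfloor$ and average over $1\le j\le k$. For large $k$, some $j$ has the property that each row of $T_j(\tilde A)$ has squared length at least $1/4$ at distances $\ge i_0\ge1$. Let $M$ keep just those entries. Then
$$M\in\mathcal E,\qquad\langle J,M\rangle\ge\tfrac12,\qquad\max_{u,v}|M_{uv}|\le(d-1)^{-i_0/2}.$$
Hence $W_{1/4}(g)\ge\frac14(d-1)^{i_0/2}$. Theorem 4.7 gives $W_{1/4}(g)\le CN_{1/208}(g)^{3/2}$, which proves the claim. ∎

**Proof of Corollary 5.7.** The lower bound is Theorem 4.2 at the worst cutoff $\lambda$.

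For the upper bound, we may assume the rate is below one. A sample of rate $Lm/n$ can be randomly thinned to produce $L$ independent samples of rate $m/n$, because their union has rate $1-(1-m/n)^L\le Lm/n$. Each of them estimates a given $\nu_y([0,\lambda_i])$ within $15\,\Omega_m$ with probability at least $8/9$. With $L=O(\log n)$, the medians achieve this for all $i$ at once, with probability at least $1-1/n$. Summation by parts in (1), together with $\mathrm{TV}((1-g)^2)\le2\,\mathrm{TV}(g)$, completes the proof. ∎
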